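# Symmetry of Attribute Irrelevance for Normalized Decision Functions and Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized decision function declares an attribute irrelevant to the decision if learning its value never changes the function's output. We ask for which functions the two attributes can always exchange roles. We prove that this symmetry alone forces irrelevance to be either probabilistic conditional independence or embedded multivalued dependency. The proof rests on a classification of all symmetric criteria that compare a conditional distribution with its refinements, with no regularity assumed: each of them requires the lifts of all rules to lie in a fixed set. For criteria induced by arbitrary functions, the non-vacuous cases correspond exactly to the multiplicative subgroups of the positive rationals. We also determine the normalized decision measures whose exact preservation is symmetric, and show that approximate preservation is never even approximately symmetric.

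## 1. Introduction

In the rough set approach to data analysis ([9]), a model is simplified by removing attributes that add nothing to our knowledge of the decision. For an inconsistent decision table, one must first say which part of that knowledge matters. Ślęzak [12] expressed this choice by a normalized decision function $\phi$, which turns observed frequencies of decision values into the weights used in reasoning. Attributes may be removed if their removal preserves these weights, or if it almost preserves the expected accuracy of the resulting classifier.

A single such function is defined for every number of decision classes. We may therefore let any group of attributes play the role of the decision, and ask the following question. *If $b$ is irrelevant to $a$ according to $\phi$, must $a$ be irrelevant to $b$?* The answer is positive for the identity function, which leads to probabilistic conditional independence. It is also positive for the generalized decision function, which leads to embedded multivalued dependency ([5]). Symmetry is one of the semi-graphoid axioms ([2], [10]), which allow us to assemble reducts into a network and read further irrelevance statements from its graph. It is thus worth knowing which other strategies of reasoning have it.

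The closest earlier work known to us is that of Wilson [14]. He considers irrelevance defined by equality of generalized conditional probabilities. He shows that contraction always holds, and that a coherence condition yields decomposition and weak union. He also remarks that natural conditions for symmetry are harder to find, and gives a sufficient one, based on a product rule. Other sufficient conditions for the axioms are known for valuation-based systems ([11]) and semiring relations ([6]). Properties of this kind have been studied for rough set criteria as well ([3], [13]). We know of no earlier description of all the symmetric criteria.

We give such a description in terms of the lift, the ratio of a posterior frequency to the prior one. The symmetry of this ratio is classical (cf. [4]), and bounds on it serve as a definition of privacy (cf. [15]). Our first result is the converse: every symmetric criterion that compares each posterior distribution with the prior is a restriction on single lifts. It follows that arbitrary decision functions produce continuum many symmetric notions of irrelevance, and that the consistency assumptions of [12] leave exactly two of them. For measures, a related result is the characterization of mutual information by a data processing axiom ([8]). We too exploit invariance under splitting of values, but we derive it from the symmetry of a yes-or-no relation.

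Section 2 introduces the relations under study. Section 3 classifies the symmetric criteria and decides which of the remaining axioms each of them satisfies. Section 4 treats decision functions and contains the main result, Theorem 4.2. Section 5 treats decision measures, and Section 6 gives concluding remarks. Theorem 5.2 is proved in the Appendix.

## 2. Irrelevance of Attributes in Data Tables

Let $\triangle_{n-1}$ be the simplex of probability vectors $s=\langle s[1],..,s[n]\rangle$. Let $\triangle_*$ be the union of these simplices, with trailing zeros ignored, and let $\triangle_*^{\mathbb Q}$ consist of its rational points. Only rational points occur in data tables. We write $supp(s)$ for the set of positive coordinates of $s$. The uniform distribution over a set $S$ is $\omega_S$, and $\omega_n=\omega_{\{1,..,n\}}$. For $s\in\triangle_{n-1}$ and $t\in\triangle_{r-1}$, the distribution $s\otimes t$ consists of $n$ consecutive blocks $s[1]t,..,s[n]t$, each of length $r$.

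**Definition 2.1.** ([12]) The family $NDF$ of *normalized decision functions* consists of all $\phi:\triangle_*\to\triangle_*$ which satisfy *logical consistency*

$$s[k]=0\ \Rightarrow\ \phi(s)[k]=0 \tag{1}$$

and *monotonic consistency*

$$s[k]\le s[l]\ \Rightarrow\ \phi(s)[k]\le\phi(s)[l] \tag{2}$$

If, in addition, all sets $\phi^{-1}(t)$ are convex, then $\phi$ satisfies the *exact discernibility assumption*, and we write $\phi\in DNDF$.

Conditions (1) and (2) give $\phi(\omega_S)=\omega_S$. The basic examples are the identity, the generalized decision $\partial(s)=\omega_{supp(s)}$, and the majority function $m$, whose value is uniform over the largest coordinates of $s$.

Let $\mathbf A=(U,A)$ be a data table with finitely many objects and attributes. Each attribute has a finite ordered set of possible values, not all of which need occur. For disjoint $X,Y,Z\subseteq A$ we denote vectors of their values by $x,y,z$. The frequency of $x$ among the objects matching $z$ is $\mu(x/z)$. Listing these frequencies in the lexicographic order of $x$ gives the distribution $\vec\mu_X(z)$.

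**Definition 2.2.** A *criterion* is any reflexive relation $R\subseteq\triangle_*\times\triangle_*$. We say that $Y$ is *$R$-irrelevant to $X$ given $Z$*, and write $I_R(X,Y|Z)$, iff

$$(\vec\mu_X(z),\ \vec\mu_X(z,y))\in R \tag{3}$$

for every $(z,y)$ occurring in $\mathbf A$. A function $\phi$ on $\triangle_*$, with values in any set, is identified with the criterion $\{(s,t):\phi(s)=\phi(t)\}$.

In the language of [12], $I_\phi(\{d\},Y|Z)$ says that $Z$ $\phi$-defines the decision $d$ in the table with conditions $Z\cup Y$. For a fixed set of conditions, the minimal such $Z$ are the *$\phi$-decision reducts*.

**Definition 2.3.** ([10]) A relation $I$ is a *semi-graphoid* iff for all disjoint $X,Y,Y',Z$ it satisfies:

- *symmetry:* $I(X,Y|Z)\Rightarrow I(Y,X|Z)$;
- *decomposition:* $I(X,Y\cup Y'|Z)\Rightarrow I(X,Y|Z)$;
- *weak union:* $I(X,Y\cup Y'|Z)\Rightarrow I(X,Y'|Z\cup Y)$;
- *contraction:* $I(X,Y|Z)\wedge I(X,Y'|Z\cup Y)\Rightarrow I(X,Y\cup Y'|Z)$.

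**Definition 2.4.** If both $(z,x)$ and $(z,y)$ occur in $\mathbf A$, we define the *lift*

$$\lambda(x,y/z)=\frac{\mu(x/z,y)}{\mu(x/z)}=\frac{\mu(x,y/z)}{\mu(x/z)\,\mu(y/z)} \tag{4}$$

For $L\subseteq\mathbb Q_{\ge0}$, we write $J_L(X,Y|Z)$ iff all these lifts belong to $L$.

Thus $J_{\{1\}}$ is *probabilistic conditional independence*. The relation $J_{\mathbb Q_{>0}}$ is *embedded multivalued dependency*: whenever $(z,x)$ and $(z,y)$ occur, so does $(z,x,y)$. The relation $J_{\mathbb Q_{\ge0}}$ always holds, and we call it *vacuous*.

It is convenient to work with one value of $Z$ at a time. A *frequency matrix* is a non-negative rational matrix $M$ whose entries sum to 1. We denote its vectors of row and column sums by $p$ and $q$. For $q[j]>0$, the *column distribution* $M^j$ is the $j$-th column divided by $q[j]$. The lifts of $M$ are the numbers $M[i,j]/(p[i]q[j])$ with $p[i]q[j]>0$.

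**Definition 2.5.** A criterion $R$ *accepts* $M$ iff $(p,M^j)\in R$ for all column distributions $M^j$. It is *reversible* iff it accepts the transpose $M^\top$ of every matrix $M$ which it accepts.

The statement $I_R(X,Y|Z)$ holds iff $R$ accepts the matrix $M_z=[\mu(x,y/z)]$ for each occurring $z$. Every frequency matrix comes from a table with two attributes. Hence $R$ is reversible iff $I_R$ satisfies symmetry in all tables.

**Example 2.1.** The majority function accepts $M=\frac1{10}\begin{pmatrix}4&3\\1&2\end{pmatrix}$, since the first row wins in both columns. It rejects $M^\top$, whose columns have different winners. So $m$ is not reversible.

## 3. Reversible Criteria

A criterion may inspect both distributions as a whole, and may depend on the number and order of the values. We show that, for a reversible criterion, none of this affects which matrices are accepted.

**Definition 3.1.** A set $L\subseteq\mathbb Q_{\ge0}$ is *balanced* iff $1\in L$ and either $L=\{1\}$ or $L$ has elements on both sides of 1.

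**Theorem 3.1.** *A criterion $R$ is reversible iff there is a balanced set $L$ such that $R$ accepts exactly the matrices with all lifts in $L$. In that case $I_R=J_L$ in every table. The set $L$ is unique, and we denote it by $L_R$.*

Call a non-negative rational vector *normal* if the mean of its coordinates is 1. For rationals $0\le a<1<b$, suitable numbers of copies of $a$ and $b$ form a normal vector. By concatenation, any finitely many elements of a balanced set $L$ occur together in a normal vector over $L$.

Call an $n\times r$ matrix $W$ *flat* if all its rows and columns are normal. We identify it with the frequency matrix $W/(nr)$. Then $p=\omega_n$, a column $w$ has the distribution $w/n$, and the lifts are the entries of $W$. For a normal vector $w$, the square matrix $C(w)$ whose columns are the cyclic shifts of $w$, starting with $w$, is flat.

**Lemma 3.1.** *Let $R$ be reversible. The following operations change neither the set of lifts of a matrix nor whether $R$ accepts it:*

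1. *permuting rows or columns;*
2. *inserting or deleting zero rows or columns;*
3. *splitting a row or a column into proportional parts.*

*They can turn any frequency matrix into a flat one.*

**Proof:**
The claim about lifts is immediate. An operation on columns preserves $p$ and the set of column distributions, so it does not affect acceptance. An operation on rows is an operation on the columns of the transpose, so by reversibility it does not affect acceptance either.

To obtain a flat matrix, delete the zero rows, write $p[i]=k_i/n$ with integers $k_i$, and split the $i$-th row into $k_i$ equal parts. Then do the same with the columns. □

**Proof of Theorem 3.1:**
The matrices $M$ and $M^\top$ have the same lifts, so the condition is sufficient. Every element of a balanced $L$ is a lift of some $C(w)$ with $w$ over $L$, which gives uniqueness.

Let $R$ be reversible. Call a vector *admissible* if it is a column of an accepted flat matrix. We have three facts:

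- A flat matrix is accepted iff all its columns are admissible. Indeed, an admissible $w$ of length $n$ satisfies $(\omega_n,w/n)\in R$.
- Every row of an accepted flat matrix is admissible, by reversibility.
- Permuting the coordinates of an admissible vector, or repeating each of them equally many times, gives an admissible vector, by Lemma 3.1.

Let $L$ be the set of all coordinates of admissible vectors. It contains 1 because $R$ is reflexive, and it is balanced because admissible vectors are normal. By Lemma 3.1 and the first fact, it suffices to show that every normal vector $a=\langle a_1,..,a_r\rangle$ over $L$ is admissible.

By the third fact, there are admissible vectors $c_1,..,c_r$ of a common length $n\ge2$ with $c_j[1]=a_j$. From each $c_j$ form $n-1$ vectors, by keeping its first coordinate and shifting the others cyclically. Let $W$ have these $r(n-1)$ admissible vectors as its columns.

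The first row of $W$, denoted by $a'$, is $a$ with each coordinate repeated $n-1$ times, so it is normal. Every other row has the sum

$$\sum_{j=1}^r(n-a_j)=r(n-1) \tag{5}$$

and is normal too. Hence $W$ is flat and accepted, and $a'$ is admissible.

Now repeat each row of $C(a)$ exactly $n-1$ times. The columns of the resulting flat matrix are permutations of $a'$, so it is accepted. By Lemma 3.1, $C(a)$ is accepted, and $a$ is admissible. □

The other axioms can now be read off from $L$. We will use the fact that each positive rational $v$ is a product of rationals arbitrarily close to 1. Indeed, $v=\prod_{i=1}^Nv_i/v_{i-1}$ for $v_i=1+i(v-1)/N$.

**Proposition 3.1.** *Let $L$ be balanced. Then $J_L$ satisfies, in all tables,*

1. *decomposition iff $L$ is an interval of $\mathbb Q$;*
2. *contraction iff $L$ is closed under multiplication;*
3. *weak union iff $L$ is one of $\{1\}$, $\mathbb Q_{>0}$, $\mathbb Q_{\ge0}$.*

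**Proof:**
Summing over the $y'$ which occur with $(z,y)$, we have

$$\lambda(x,y/z)=\sum_{y'}\mu(y'/z,y)\,\lambda(x,(y,y')/z) \tag{6}$$

If $\lambda(x,y/z)=0$, then $\lambda(x,(y,y')/z)=0$. Otherwise

$$\lambda(x,(y,y')/z)=\lambda(x,y/z)\,\lambda(x,y'/z,y) \tag{7}$$

These identities give sufficiency in all three cases.

Assume contraction, and let $a,b\in L$. Choose flat matrices $W,W'$ over $L$ which contain $a$ and $b$, respectively. Take a table in which $(X_1,Y)$ has the frequency matrix $W$, $(X_2,Y')$ has the frequency matrix $W'$, and these two pairs are probabilistically independent. For $X=X_1\cup X_2$, both $J_L(X,Y|\emptyset)$ and $J_L(X,Y'|Y)$ hold. One of the lifts between $X$ and $Y\cup Y'$ equals $ab$, so $ab\in L$.

For the other two cases, let $a,b,v\in L$ and let $c$ be rational with $a<c<b$. Then $c$ is a convex combination of $a,b,v$ with positive rational weights. Take a flat matrix over $L$ whose first row contains $a$, $b$ and $v$. From the corresponding columns split off three small columns, with masses proportional to those weights. Let $X$ index the rows, let $Y'$ index the columns, and let $Y$ indicate whether a column is one of the three. Then $J_L(X,Y\cup Y'|\emptyset)$ holds.

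By (6), decomposition gives $c\in L$, so $L$ is an interval. By (7), weak union gives $v/c\in L$. If $L\ne\{1\}$, we can choose $a<1<b$. Under weak union, $L$ is then closed under multiplication by all rationals close to 1, and so it contains $\mathbb Q_{>0}$. □

Thus the criteria with symmetry and decomposition are exactly those which confine the lift to an interval, as in [15]. Symmetry and weak union together already imply the other two axioms.

**Example 3.1.** Suppose that a reversible $R$ contains all pairs of points of $\triangle_1$ sufficiently close to $\langle1,0\rangle$. Let $w$ be any normal vector of length $r$. For small rational $\eta>0$, the matrix with columns $\langle1-\eta w[j],\eta w[j]\rangle/r$ is accepted. Its second row has the lifts $w[j]$, so $L_R=\mathbb Q_{\ge0}$. In particular, a distance criterion $\|s-t\|\le\varepsilon$ with $\varepsilon>0$ is reversible only if it accepts every matrix.

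## 4. Reversible Decision Functions

Let $\phi$ be a reversible function on $\triangle_*$, not necessarily in $NDF$. We say that a statement holds for *sufficiently divisible* $N$ if it holds for all multiples of some positive integer. For rational $s,t\in\triangle_{n-1}$, we write $s\approx t$ iff

$$\phi(s\otimes\omega_N)=\phi(t\otimes\omega_N) \tag{8}$$

for sufficiently divisible $N$. This is an equivalence relation.

**Lemma 4.1.** *Let $\phi$ be reversible.*

1. *If $p\approx M^j$ for all column distributions of $M$, then $\phi$ accepts $M$.*
2. *If $s,t\in\triangle_{n-1}$ are rational and $t[i]=h_is[i]$ with $h_i\in L_\phi$ for all $i$, then $s\approx t$.*

**Proof:**
For the first claim, split each row of $M$ into $N$ equal parts. For a suitable $N$ the new matrix is accepted, and Lemma 3.1 applies.

For the second, write $s[i]=k_i/K$ with integers $k_i$. Let $w$ consist of $k_1$ copies of $h_1$, then $k_2$ copies of $h_2$, and so on. It is a normal vector over $L_\phi$, so $C(w)$ is accepted.

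Let $N$ be divisible by all non-zero $k_i$. Split each of the $k_i$ rows of the $i$-th group into $N/k_i$ equal parts. If $k_i=0$, insert $N$ zero rows in place of that group. The new matrix is accepted. Its vector of row sums is $s\otimes\omega_N$, and its first column distribution is $t\otimes\omega_N$. □

**Theorem 4.1.** *A set $L$ equals $L_\phi$ for some reversible function $\phi$ iff it is a multiplicative subgroup of $\mathbb Q_{>0}$ or the whole of $\mathbb Q_{\ge0}$.*

**Proof:**
A constant function gives $\mathbb Q_{\ge0}$. For a subgroup $G$, call $s,t$ equivalent if they have the same support and $t[k]/s[k]\in G$ on it. Let $\phi_G(s)$ be a fixed representative of the class of $s$. Then $\phi_G$ accepts exactly the matrices with lifts in $G$.

Conversely, let $\phi$ be reversible and $L=L_\phi$. The relation $I_\phi$ satisfies contraction, by transitivity of equality. Hence $L$ is closed under multiplication, by Proposition 3.1.

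Suppose that $0\notin L$. Given $a\in L\setminus\{1\}$, choose $b\in L$ on the other side of 1. Let $w$ be a normal vector, of length $n$, made of copies of $1/a$ and $1/b$. By Lemma 4.1, each cyclic shift $w'$ of $w$ satisfies $w'/n\approx\omega_n$, and therefore $C(w)$ is accepted. So $1/a\in L$, and $L$ is a group.

Suppose that $0\in L$. Then $L$ has an element greater than 1. Taking its powers, we find $K/k\in L$ with integers $K\ge2k$. Let $\alpha,\beta\in\triangle_{K-1}$ be uniform over two disjoint $k$-element sets, and put $\gamma=(\alpha+\beta)/2$. For arbitrary rational $s,t\in\triangle_{n-1}$, put $\nu=(s\otimes\alpha+t\otimes\beta)/2$. The two summands of $\nu$ have disjoint supports.

The distribution $s\otimes\alpha\otimes\gamma$ arises from each of $s\otimes\omega_K\otimes\gamma$ and $\nu\otimes\omega_K$ by multiplying coordinates by $0$ or $K/k$. The same holds with $t,\beta$ in place of $s,\alpha$. Lemma 4.1 gives

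$$s\otimes\omega_K\otimes\gamma\ \approx\ s\otimes\alpha\otimes\gamma\ \approx\ \nu\otimes\omega_K\ \approx\ t\otimes\beta\otimes\gamma\ \approx\ t\otimes\omega_K\otimes\gamma \tag{9}$$

Now take any frequency matrix and split each row in the proportions $\omega_K\otimes\gamma$, inserting zero rows where needed. The result is accepted, by (9) and Lemma 4.1. Hence every matrix is accepted, and $L=\mathbb Q_{\ge0}$. □

**Example 4.1.** Let $\phi(s)$ record the support of a rational $s$ and the exponent of 2 in each positive coordinate. This function is reversible, and $L_\phi$ is the group of fractions with odd numerator and denominator. It accepts $\frac1{12}\begin{pmatrix}1&5\\5&1\end{pmatrix}$ and rejects $\frac18\begin{pmatrix}1&3\\3&1\end{pmatrix}$. So $I_\phi$ lies strictly between the two classical relations.

Different sets of primes generate different groups, so there are continuum many such relations. Their symmetry is an instance of Wilson's product condition [14, Proposition 3], applied to frequencies taken modulo $G$. By Theorem 4.1, every non-vacuous relation induced by a reversible function arises in this way.

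All the functions $\phi_G$ satisfy logical consistency. Adding monotonic consistency removes every intermediate group.

**Theorem 4.2.** *For $\phi\in NDF$, the following conditions are equivalent:*

1. *$I_\phi$ satisfies symmetry in every table.*
2. *$I_\phi$ is a semi-graphoid in every table.*
3. *Either $I_\phi$ is probabilistic conditional independence in every table, or it is embedded multivalued dependency in every table.*
4. *Either no $s\in\triangle_*^{\mathbb Q}$ is a rational convex combination of other rational points with the value $\phi(s)$, or $\phi=\partial$ on $\triangle_*^{\mathbb Q}$.*

**Proof:**
Condition 3 implies 2 by Proposition 3.1, and 2 implies 1.

Assume 1, and suppose that $L=L_\phi\ne\{1\}$. The function $\phi$ fixes $\langle1,0\rangle$ and $\omega_2$, so it rejects the diagonal matrix with entries $1/2,1/2$. By Theorem 4.1, $L$ is a non-trivial subgroup of $\mathbb Q_{>0}$.

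Let $s$ be rational. By (2), $\phi(s\otimes\omega_N)$ is constant on each block. Denote its value on the $i$-th block by $f_i(N)$. We claim that for distinct $i,j\in supp(s)$ and sufficiently divisible $N$,

$$f_i(N)\le f_j(N) \tag{10}$$

Choose $a\in L$ with $a<1$ and $a\,s[i]\le s[j]$. Let $w$ be a normal vector, of length $K$, made of copies of $a$ and $1/a$. Obtain $t$ from $s\otimes\omega_K$ by multiplying the $i$-th block coordinatewise by $w$. By Lemma 4.1, for sufficiently divisible $N$,

$$\phi(s\otimes\omega_{KN})=\phi(t\otimes\omega_N) \tag{11}$$

Divide $t\otimes\omega_N$ into blocks of length $KN$. Some coordinate of its $i$-th block equals $a\,s[i]/(KN)$, while all coordinates of its $j$-th block equal $s[j]/(KN)$. Applying (2) to the right-hand side of (11), we get $f_i(KN)\le f_j(KN)$. This proves the claim.

Apply (10) to all ordered pairs $i,j$, and use (1). It follows that $\phi(s\otimes\omega_N)=\partial(s\otimes\omega_N)$ for sufficiently divisible $N$. Hence $s\approx s'$ for any rational $s,s'$ with equal supports. By Lemma 4.1, every matrix with positive lifts is accepted. Thus $L=\mathbb Q_{>0}$, and 3 holds.

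It remains to match the alternatives of 3 with those of 4. An accepted matrix with a lift other than 1 amounts to a representation $p=\sum_jq[j]M^j$ in which all $\phi(M^j)$ equal $\phi(p)$ and some $M^j\ne p$. The terms with $M^j=p$ can be dropped after rescaling. So the first alternatives are equivalent.

The function $\partial$ accepts exactly the matrices with positive lifts. Conversely, suppose that $\phi$ accepts all such matrices, and let $s$ be rational with support $S$. Then $\phi$ accepts the matrix with columns $s/2$ and $\omega_S/2$, so $\phi(s)=\phi(\omega_S)=\omega_S$. □

**Remark 4.1.** In particular, the reducts of a reversible $\phi\in NDF$ are either always those of the identity or always those of $\partial$.

There is also a consequence for networks. Take an acyclic directed graph over the attributes, with a topological ordering. Suppose that, given its parents, the other predecessors of each attribute are irrelevant to it. For a semi-graphoid, all d-separation statements of this graph then hold ([10], Chapter 3, Theorem 9). For two attributes and no edge, this conclusion is just symmetry. So d-separation is sound for $I_\phi$ in all tables exactly in the two cases of Theorem 4.2.

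The proofs above use attributes with arbitrarily many values. Under the exact discernibility assumption, we can fix the number of decision values and use a single binary condition. Below we identify $\triangle_1$ with $[0,1]$ by the first coordinate.

**Lemma 4.2.** *Let $s\ne t$ be rational distributions. For rational $\alpha\in(0,1)$, let $M_\alpha$ have the columns $\alpha s$ and $(1-\alpha)t$. Let $H_\alpha\subseteq[0,1]$ be the segment spanned by the column distributions of $M_\alpha^\top$. Then the interiors of the segments $H_\alpha$ cover the real interval $(0,1)$.*

**Proof:**
Choose $k,l$ with $s[k]<t[k]$ and $s[l]>t[l]$. For $i=k,l$, the segment $H_\alpha$ contains the point

$$g_i(\alpha)=\frac{\alpha s[i]}{\alpha s[i]+(1-\alpha)t[i]} \tag{12}$$

For each real $\alpha_0\in(0,1)$ we have $g_k(\alpha_0)<\alpha_0<g_l(\alpha_0)$. By continuity, $g_k(\alpha)<\alpha_0<g_l(\alpha)$ for rational $\alpha$ close to $\alpha_0$. □

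**Proposition 4.1.** *Let $\phi\in DNDF$ and $n\ge2$. Suppose that $\phi$ accepts an $n\times2$ matrix iff it accepts its transpose. Then, on the rational points of $\triangle_{n-1}$, $\phi$ is injective or equal to $\partial$.*

**Proof:**
Let $\phi(s)=\phi(t)$ for distinct rational $s,t\in\triangle_{n-1}$. By exact discernibility, all $M_\alpha$ are accepted, and hence so are all $M_\alpha^\top$. By exact discernibility again, $\phi$ is constant on each $H_\alpha$. By Lemma 4.2, it is constant on $(0,1)$.

For a rational $s'\in\triangle_{n-1}$ with support $S$, the matrix with rows $s'/2$ and $\omega_S/2$ is therefore accepted. So is its transpose, which gives $\phi(s')=\omega_S$. □

## 5. Symmetry for NDF-based Decision Measures

The second method of reduction in [12] compares expected accuracies. It averages over the table, so it does not have the form of Definition 2.2 and needs a separate argument.

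**Definition 5.1.** (cf. [12]) For $\phi\in NDF$, put

$$e_\phi(s)=\sum_ks[k]\phi(s)[k],\qquad E_\phi(X/Z)=\sum_z\mu(z)\,e_\phi(\vec\mu_X(z)) \tag{13}$$

where $\mu(z)$ is the frequency of $z$. For $\varepsilon\in[0,1)$, we write $I^\varepsilon_\phi(X,Y|Z)$ iff

$$E_\phi(X/Z)\ge(1-\varepsilon)\,E_\phi(X/Z\cup Y) \tag{14}$$

Inequality (14) is the condition behind $\varepsilon$-approximate $\phi$-decision reducts. We recall from [12, Proposition 5.2] that, for $S=supp(s)$,

$$1/|S|\le e_\phi(s)\le\max_ks[k] \tag{15}$$

The lower bound comes from the identity

$$2|S|e_\phi(s)-2=\sum_{k,l\in S}(s[k]-s[l])(\phi(s)[k]-\phi(s)[l]) \tag{16}$$

By (2), each term is non-negative and vanishes only if $\phi(s)[k]=\phi(s)[l]$. So $e_\phi(s)=1/|S|$ iff $\phi(s)=\partial(s)$.

**Theorem 5.1.** *Let $\phi\in NDF$. The relation $I_\phi^0$ satisfies symmetry in all tables iff $e_\phi$ is strictly convex on $\triangle_*^{\mathbb Q}$ or $\phi=\partial$ on $\triangle_*^{\mathbb Q}$. In the first case, both $I^0_\phi$ and $I_\phi$ are probabilistic conditional independence. In the second, both are embedded multivalued dependency.*

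**Proof:**
Define the gain of a frequency matrix by

$$\Gamma(M)=\sum_jq[j]\,e_\phi(M^j)-e_\phi(p) \tag{17}$$

Then $I^0_\phi(X,Y|Z)$ holds iff $\sum_z\mu(z)\Gamma(M_z)\le0$.

If $e_\phi$ is strictly convex, then $\Gamma(M)\ge0$, with equality iff all $M^j$ equal $p$. So $I_\phi^0=J_{\{1\}}$. Every matrix accepted by $\phi$ has zero gain, by (13), so $I_\phi=J_{\{1\}}$ as well. If $\phi=\partial$, then $e_\phi(s)=1/|supp(s)|$. Again $\Gamma(M)\ge0$, now with equality iff all $M^j$ have the support of $p$. So $I^0_\phi=I_\phi=J_{\mathbb Q_{>0}}$.

Conversely, assume symmetry. We first show that no gain is negative. Suppose that $\Gamma(M)<0$. Let $P_N$ be the $2N\times2$ matrix with $p=\omega_{2N}$ whose column distributions are uniform over the two halves of the rows. Then $\Gamma(P_N)=1/(2N)$ and $\Gamma(P_N^\top)=1/2$.

Take a table in which $Z$ has two values, with frequencies $1/4$ and $3/4$. Let their matrices be $M$ and $P_N$, padded with trailing zeros to a common size. For large $N$ we have

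$$\frac{\Gamma(M)}4+\frac3{8N}\le0<\frac{\Gamma(M^\top)}4+\frac38 \tag{18}$$

since $\Gamma(M^\top)\ge-1$. This contradicts symmetry. Hence $e_\phi$ is convex on $\triangle_*^{\mathbb Q}$, and symmetry says that $\Gamma(M)=0$ iff $\Gamma(M^\top)=0$.

In the rest of the proof we evaluate $e_\phi$ at rational points only. We use the equality case of Jensen's inequality: if equality holds for collinear points with positive weights, then the convex function is affine on the segment which they span.

Suppose that $e_\phi$ is not strictly convex. Then it is affine between some $s\ne t$. In the notation of Lemma 4.2, $\Gamma(M_\alpha)=0$ for all $\alpha$. Hence $\Gamma(M_\alpha^\top)=0$, and $e_\phi$ is affine on each $H_\alpha$. The interiors of these segments cover the connected set $(0,1)$, so $e_\phi$ is affine on all of $(0,1)$.

Let $s'$ be any rational distribution, with support $S$. For small rational $\eta>0$, the distribution $t'=\omega_S+\eta(\omega_S-s')$ also has support $S$. We have $\omega_S=\alpha s'+(1-\alpha)t'$ for $\alpha=\eta/(1+\eta)$. The matrix with rows $\alpha s'$ and $(1-\alpha)t'$ has all its column distributions in $(0,1)$, so its gain is zero. The gain of its transpose is then zero too, that is,

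$$\alpha e_\phi(s')+(1-\alpha)e_\phi(t')=1/|S| \tag{19}$$

By (15), $e_\phi(s')=1/|S|$. By (16), $\phi(s')=\partial(s')$. □

A connection between convexity of $e_\phi$ and discernibility is anticipated in [12]. Theorem 5.1 provides one in the symmetric case. Symmetry of $I_\phi^0$ forces convexity on rational points, and it makes the measure-based reducts equal to the exact reducts of the identity or of $\partial$, both of which belong to $DNDF$.

**Example 5.1.** For $\theta>0$, let $\phi_\theta(s)[k]=s[k]^\theta/\sum_ls[l]^\theta$. This function belongs to the class $\Phi_{local}$ of [12]. It is injective, and so it is reversible for every $\theta$. However, $I^0_{\phi_\theta}$ satisfies symmetry in all tables iff $\theta\le1$.

Indeed, $e_{\phi_\theta}(s)=F(\|s\|_{1+\theta},\|s\|_\theta)$ for $F(a,b)=a^{1+\theta}/b^\theta$. The function $F$ is convex, strictly increasing in $a$ and decreasing in $b$. Its first argument is strictly convex on $\triangle_*$, and for $\theta\le1$ its second argument is concave. This gives strict convexity, which is a case of Beckenbach's inequality ([1]). For $\theta>1$, the function

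$$e_{\phi_\theta}(\langle1-y,y\rangle)=1-y-\frac{(1-2y)\,y^\theta}{(1-y)^\theta+y^\theta} \tag{20}$$

lies strictly below its tangent at $y=0$ for all $0<y<1/2$, so it is not convex.

One might hope that a positive tolerance restores symmetry, at least if a much larger tolerance is allowed in the reverse direction. This fails for every normalized decision function, including the reversible ones.

**Theorem 5.2.** *For every $\phi\in NDF$ and all $\varepsilon,\varepsilon'\in(0,1)$, there is a table with two attributes $a,b$ in which $I_\phi^\varepsilon(\{a\},\{b\}|\emptyset)$ holds and $I_\phi^{\varepsilon'}(\{b\},\{a\}|\emptyset)$ fails.*

**Proof:**
The argument is given in the Appendix. □

## 6. Conclusions

We determined when conditions and decisions can exchange roles in statements of irrelevance. Symmetric criteria are restrictions on lifts, and the non-vacuous ones induced by functions correspond to subgroups of the positive rationals. Within $NDF$, only probabilistic conditional independence and embedded multivalued dependency remain.

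The same two relations are the only symmetric ones obtained from exact preservation of a normalized decision measure. Approximate preservation gives none. If a tolerant criterion of the form (3) is to satisfy symmetry and decomposition, it has to confine the lifts to an interval.

Our results concern finite tables, and the reduction to flat matrices uses rationality of frequencies. We have not settled whether Theorems 3.1 and 4.1 extend to objects with arbitrary real weights.

## 7. Appendix – The proof of Theorem 5.2

Write $e=e_\phi$ and $\kappa=1/(1-\varepsilon')$. Suppose that the required table does not exist. We first bound the growth of $e$ along certain steps between distributions. We then use such steps to pass from a very diffuse distribution to a vertex, faster than the bound permits.

**Lemma 7.1.** *Under the above supposition, let $t_1,..,t_n$ be rational distributions with the arithmetic mean $s$. Then*

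$$\sum_k\max_it_i[k]\le1+\varepsilon\quad\Rightarrow\quad\frac1n\sum_{i=1}^ne(t_i)\le\kappa\,e(s) \tag{21}$$

The sum on the left is the exponential of the maximal leakage of [7].

**Proof:**
Let $M$ have the rows $t_i/n$, with $a$ indexing rows and $b$ indexing columns. Then $e(p)=1/n$. By (15) and the premise of (21),

$$\sum_kq[k]\,e(M^k)\le\frac1n\sum_k\max_it_i[k]\le(1+\varepsilon)\,e(p) \tag{22}$$

Since $(1-\varepsilon)(1+\varepsilon)\le1$, the statement $I_\phi^\varepsilon(\{a\},\{b\}|\emptyset)$ holds. By our supposition, so does $I_\phi^{\varepsilon'}(\{b\},\{a\}|\emptyset)$. This is the conclusion of (21). □

Fix integers $n>\kappa$ and $\ell\ge n/\varepsilon$. In particular, $n\ge2$. For an integer $h\ge1$, let $S$ and $D$ be disjoint sets of $n^h$ coordinates each. For non-empty $T\subseteq S$ and $j=0,..,\ell$, put

$$s(T,j)=\frac j\ell\,\omega_T+\Big(1-\frac j\ell\Big)\omega_D \tag{23}$$

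By (15), $e(s(S,1))\le n^{-h}$.

First we shrink $T$. If $T$ is divided into $n$ parts $T_1,..,T_n$ of equal size, then $s(T,1)$ is the mean of the distributions $s(T_i,1)$. Their coordinatewise maximum has the sum $1+(n-1)/\ell\le1+\varepsilon$. By Lemma 7.1, some part satisfies $e(s(T_i,1))\le\kappa\,e(s(T,1))$. Starting from $S$ and repeating this step $h$ times, we obtain a singleton $T$ with

$$e(s(T,1))\le(\kappa/n)^h \tag{24}$$

Next we move the remaining mass to this singleton. For $j=1,..,\ell-1$, the distribution $s(T,j)$ is the mean of $s(T,j-1)$ and $s(T,j+1)$. Their coordinatewise maximum has the sum $1+2/\ell\le1+\varepsilon$. Since $e\ge0$, Lemma 7.1 gives

$$e(s(T,j+1))\le2\kappa\,e(s(T,j)) \tag{25}$$

The distribution $s(T,\ell)$ is a vertex of the simplex, so (24) and (25) imply

$$1=e(s(T,\ell))\le(2\kappa)^{\ell-1}(\kappa/n)^h \tag{26}$$

The numbers $\kappa$, $n$ and $\ell$ do not depend on $h$, and $\kappa<n$. Hence the right-hand side tends to 0 as $h$ grows. This contradiction proves Theorem 5.2. □
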